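\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\xb}{{\bm{x}}}
\newcommand{\ub}{{\bm{u}}}
\newcommand{\betab}{{\bm{\beta}}}
\newcommand{\Sigmab}{{\bm{\Sigma}}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A Critical Slant for the Efficiency of Skew-Normal Scale Mixture Likelihoods in Uncensored Accelerated Failure Time Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semiparametric skew-normal scale mixtures, with scales bounded below by a floor $\ell$, have been proposed to protect the accelerated failure time model against a misspecified error distribution. We determine how far this protection extends when the sample is uncensored and the errors are independent of the covariates, with a density close to a skew-normal density of slant $\lambda_0$. The answer changes at an explicit constant $\lambda_c\approx1.745$. If $|\lambda_0|<\lambda_c$, the maximum likelihood estimator of the slopes remains nearly efficient under all sufficiently small smooth perturbations, however low the floor is. If $|\lambda_0|>\lambda_c$, there are open sets of arbitrarily small smooth perturbations, all log-concave, for which its asymptotic efficiency relative to least squares tends to zero polynomially as $\ell\to0$. Here the efficiency is computed with the floor fixed as the sample size grows. The exponent in our bound approaches the best possible value, one, as $|\lambda_0|\to\infty$. Thus the method has no positive worst-case efficiency that is uniform in the floor.
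\end{abstract}

\section{Introduction}

The accelerated failure time (AFT) model is a linear regression for the logarithm of a failure time. Fitting it by maximum likelihood requires a model for the error, and nonparametric scale mixtures offer a flexible choice. Gaussian scale mixtures were used in linear regression by Martin and Han (2016) and Seo et al.\ (2017), and in the AFT model by Seo and Kang (2023).

To allow for asymmetry, Oh et al.\ (2024) proposed the semiparametric skew-normal scale mixture (SSNSM) as the error distribution. Their consistency theorem assumes that the model is correct and that all scales exceed a constant $\ell>0$, which we call the floor. The same class, again with a floor, appears in Oh and McLachlan (2026). Oh et al.\ (2024) also expect the size of the class to limit the damage from misspecification, and they report high efficiency in simulations with Gumbel errors, which lie outside it.

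The natural strengthening of their results would be a guarantee of this behavior. Rank methods have such guarantees in uncensored samples. Relative to least squares, Wilcoxon scores have efficiency at least $0.864$ (Hodges and Lehmann, 1956), and normal scores have efficiency at least one (Chernoff and Savage, 1958). For a misspecified likelihood, the variance is given by a sandwich formula evaluated at the Kullback--Leibler projection of the true density (Huber, 1967; White, 1982). The closest earlier work that we know is Feng et al.\ (2024), who show that the projection onto log-concave densities can give a considerably larger variance than the best convex loss. The known singularities of skew-normal likelihoods, at zero slant (Azzalini, 1985; Hallin and Ley, 2014) and in finite mixtures (Ho and Nguyen, 2019), concern correctly specified models.

In this paper, we show that the SSNSM likelihood has no such guarantee uniformly in the floor, and we locate the skewness at which it fails. We consider uncensored samples whose error density is a small smooth perturbation of a skew-normal density. Below a critical slant $\lambda_c\approx1.745$, all such perturbations are harmless for every low floor. Above it, some log-concave perturbations make the slope estimator arbitrarily worse than least squares as the floor is lowered. The cause is that the Fisher information of the projection diverges, although the true density is fixed and smooth. We are not aware of an earlier result of this kind.

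Section 2 describes the regression model, and Section 3 the SSNSM class and projections onto it. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices.

\section{Accelerated failure time models}

We observe $n$ independent copies of $(T,\xb)$, without censoring, where
\begin{align*}
\log T=\xb^\top\betab+\epsilon .
\end{align*}
The intercept is absorbed into $\epsilon$. Throughout, $\xb$ is independent of $\epsilon$, has moments of all orders, and has a support that contains a nonempty open subset of $\mathbb R^p$. Its covariance matrix $\Sigmab$ is therefore nonsingular. The density of $\epsilon$ is denoted by $f$.

Given a class $\mathcal G$ of densities, a maximum likelihood estimator (MLE) is any measurable $(\hat\betab,\hat g)$ at which $\sum_i\log g(\log T_i-\xb_i^\top\betab)$ is within $o_p(1)$ of its supremum over $\mathbb R^p\times\mathcal G$. For a working density $g$, put
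\begin{align*}
\psi_g=-\frac{g'}{g},\qquad A(g)=\int f\psi_g',\qquad B(g)=\int f\psi_g^2 .
\end{align*}
The sandwich covariance for the slopes is $B(g)A(g)^{-2}\Sigmab^{-1}$, and least squares has covariance $\var(\epsilon)\Sigmab^{-1}$. The efficiency relative to least squares is thus
\begin{align*}
\eff(f,g)=\var(\epsilon)\,\frac{A(g)^2}{B(g)} .
\end{align*}

\section{Semiparametric skew-normal scale mixtures}

Let $k_\lambda(z)=2\phi(z)\Phi(\lambda z)$ be the skew-normal density with slant $\lambda$ (Azzalini, 1985). Its scale mixtures (Branco and Dey, 2001) are the densities
\begin{align}
g(t)=\int\frac1\sigma\,k_\lambda\Big(\frac{t-b}{\sigma}\Big)\,dQ(\sigma). \label{mix}
\end{align}
The SSNSM class $\mathcal G_\ell$ consists of these densities with $b,\lambda\in\mathbb R$ and $Q$ a probability measure on $[\ell,\infty)$. Without a floor the likelihood is unbounded.

Write $L(g)=\int f\log g$, and let $\Pi_\ell(f)$ be the set of maximizers of $L$ over $\mathcal G_\ell$. We call its elements projections. For a projection $g$ with parameters $(b,\lambda,Q)$, define
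\begin{align*}
u(t)=1-\frac{f(b+t)}{g(b+t)},\qquad D(\sigma)=\int u(\sigma z)k_\lambda(z)\,dz .
\end{align*}
By concavity and monotone convergence, $-D(\sigma)$ is the derivative of $L$ as $Q$ moves toward the point mass at $\sigma$. Moreover $\int D\,dQ=0$. This gives the usual optimality condition for mixtures (Lindsay, 1995):
\begin{align}
D\ge0\ \text{ on }[\ell,\infty),\qquad D=0\quad Q\text{-almost everywhere}. \label{kkt}
\end{align}

\section{Efficiency with the SSNSM error distribution}

\subsection{Main results}

The first theorem shows that $\eff(f,g)$ describes the MLE when $b$, $\lambda$ and $Q$ are all estimated. Because $\mathcal G_\ell$ is not convex, we do not assume that the projection is unique.

\begin{theorem}\label{thm1}
Fix $\ell>0$, and let $f$ be positive with moments of all orders. Then $\Pi_\ell(f)$ is nonempty. If $A(g)>0$ for all $g\in\Pi_\ell(f)$, then every MLE over $\mathcal G_\ell$ satisfies
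\begin{align*}
\sqrt n(\hat\betab-\betab)\ \xrightarrow{d}\ \eff(f,g^*)^{-1/2}\bm N,
\end{align*}
where $\bm N\sim N(\bm0,\var(\epsilon)\Sigmab^{-1})$ and $g^*$ is a random element of $\Pi_\ell(f)$ independent of $\bm N$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

Now fix $\lambda_0\in\mathbb R$ and put $g_0=k_{\lambda_0}$. Let $\mathcal R$ be the space of twice continuously differentiable functions $r$ such that
\begin{align*}
\int rg_0=0,\qquad \|r\|=\sup|r|+\sup|r'|+\sup|r''|<\infty .
\end{align*}
We study the error densities $f_r=(1+r)g_0$ with $\|r\|<1/4$. All of them are log-concave, since $(\log f_r)''\le-2/3$. Let $I_0=\int g_0'^2/g_0$, and let $e_0\ge1$ be the product of $I_0$ and the variance of $g_0$. This is the efficiency that corresponds to the Cram\'er--Rao bound at $g_0$.

The critical slant is $\lambda_c=\tan\theta_c$, where $\theta_c\in(0,\pi/2)$ solves
\begin{align}
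\int_0^{\theta}(\cos t)^{1/2}dt\ \int_0^{\theta}(\cos t)^{-3/2}dt=\Big\{\int_0^{\pi/2}(\cos t)^{1/2}dt\Big\}^2 . \label{crit}
\end{align}
The left side increases from $0$ to $\infty$, so the solution is unique. Numerically $\lambda_c\approx1.745$, which corresponds to a skewness coefficient of only about $0.38$.

\begin{theorem}\label{thm2}
(a) For every $\lambda_0$ there are $\delta,c>0$ such that $A(g)>0$ and $\eff(f_r,g)\ge c\ell$ whenever $\|r\|<\delta$, $0<\ell\le1$ and $g\in\Pi_\ell(f_r)$.

(b) If $|\lambda_0|<\lambda_c$, then
\begin{align*}
\lim_{\|r\|\to0}\ \sup_{0<\ell\le1}\ \sup_{g\in\Pi_\ell(f_r)}|\eff(f_r,g)-e_0|=0 .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix D, which uses Appendices B and C.
\end{proof}

By part (a), Theorem \ref{thm1} applies to all small perturbations. The next theorem shows that the range in part (b) is sharp.

\begin{theorem}\label{thm3}
Let $|\lambda_0|>\lambda_c$. There is $\nu=\nu(\lambda_0)\in(0,1)$ with the following property. Every neighborhood of $0$ in $\mathcal R$ contains a nonempty open set $\mathcal U$ such that, for some constants $C,\ell_0>0$,
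\begin{align*}
\eff(f_r,g)\le C\ell^{\nu}\qquad\text{for all } r\in\mathcal U,\ 0<\ell\le\ell_0,\ g\in\Pi_\ell(f_r).
\end{align*}
The exponent can be chosen so that $\nu(\lambda_0)\to1$ as $|\lambda_0|\to\infty$.
\end{theorem}
\begin{proof}
See Appendix E, which uses Appendices B--D.
\end{proof}

\begin{remark}
By Theorem \ref{thm2}(a), no exponent larger than one is possible.
\end{remark}

\begin{remark}
The error density in Theorem \ref{thm3} does not depend on $\ell$. For such a density with $\|r\|<\delta$, Theorem \ref{thm1} and a diagonal argument give floors $\ell_n\to0$ along which $\sqrt n\,|\hat\betab-\betab|\to\infty$ in probability.
\end{remark}

\subsection{Origin of the critical slant}

The interaction between two mixture components whose scales have ratio $y$ is described by
\begin{align}
K(y)=\int k_\lambda(yz)k_\lambda(z)\,dz,\qquad \tilde K(y)=\frac{K(y)-K(0)}{y}. \label{K}
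\end{align}
The following heuristic motivates the proofs but is not used in them. If the true density exceeds the fitted one at $b$, the likelihood adds a narrow component there. This component is skewed, so it leaves a deficit at $b$, and a still narrower component is added. A self-similar cascade $dQ=\sigma^{\alpha}d\sigma$ solves the linearized form of \eqref{kkt} when $\int_0^\infty y^{-\alpha}\tilde K(y)\,dy=0$. It produces a singularity of order $|t-b|^\alpha$, whose Fisher information is infinite when $\alpha\le1/2$. Equation \eqref{crit} is the condition that $\alpha=1/2$.

\section{Discussion}

The SSNSM class contains the normal model, yet its MLE can be arbitrarily less efficient than least squares. This happens for smooth log-concave errors arbitrarily close to the class, so it is not an effect of outliers or heavy tails. The floor therefore acts as a tuning parameter when the slant exceeds $\lambda_c$. Below $\lambda_c$, and near a skew-normal error, the efficiency hardly depends on it.

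Our results concern uncensored samples. An efficiency guarantee for the method as a whole would have to cover this case, but we do not prove the same threshold under censoring. The results are also asymptotic, with $n\to\infty$ before $\ell\to0$, and do not say at what sample size the loss becomes visible. The case $|\lambda_0|=\lambda_c$ and the exact exponent at a fixed slant remain open. The heuristic of Section 4.2 suggests the exponent $1-2\alpha$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Azzalini, A. (1985). A class of distributions which includes the normal ones. \emph{Scand. J. Statist.} 12, 171--178.
\item Branco, M. D. and Dey, D. K. (2001). A general class of multivariate skew-elliptical distributions. \emph{J. Multivariate Anal.} 79, 99--113.
\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.
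\item Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.
\item Hallin, M. and Ley, C. (2014). Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. \emph{Bernoulli} 20, 1432--1453.
\item Ho, N. and Nguyen, X. (2019). Singularity structures and impacts on parameter estimation in finite mixtures of distributions. \emph{SIAM J. Math. Data Sci.} 1, 730--758.
\item Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.
\item Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proc. Fifth Berkeley Symp.} 1, 221--233.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item Lindsay, B. G. (1995). \emph{Mixture Models: Theory, Geometry and Applications}. IMS.
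\item Martin, R. and Han, Z. (2016). A semiparametric scale-mixture regression model and predictive recursion maximum likelihood. \emph{Comput. Statist. Data Anal.} 94, 75--85.
\item Oh, S., Lee, H., Kang, S. and Seo, B. (2024). Adaptive accelerated failure time modeling with a semiparametric skewed error distribution. arXiv:2402.02128.
\item Oh, S. and McLachlan, G. J. (2026). Differential gene expression analysis via two-component mixture models with a semiparametric skew-normal scale mixture alternative. arXiv:2603.01381.
\item Seo, B. and Kang, S. (2023). Accelerated failure time modeling via nonparametric mixtures. \emph{Biometrics} 79, 165--177.
\item Seo, B., Noh, J., Lee, T. and Yoon, Y. J. (2017). Adaptive robust regression with continuous Gaussian scale mixture errors. \emph{J. Korean Statist. Soc.} 46, 113--125.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
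\item White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\end{list}

\section*{Appendix A: Proof of Theorem \ref{thm1}}

In all appendices, $c$ and $C$ are positive constants that may change from line to line. Since $\mathcal G_\ell$ is closed under translation, we may assume $E\xb=\bm0$. Write a candidate slope as $\betab+\ub$, so that the criterion is $\log g(\epsilon-\xb^\top\ub)$.

For large $m$, let $\mathcal K$ be the set of functions \eqref{mix} with $|b|,|\lambda|\le m$ and $Q$ a probability measure on $[\ell,\infty]$ such that $Q[\ell,m]\ge1/2$. It is compact under locally uniform convergence. The bound $\phi(z)\le C(1+|z|)\Phi(z)$ gives $|k_\lambda^{(j)}(z)|\le C(1+|z|)^jk_\lambda(z)$ for $j\le3$. Hence
\begin{align}
|(\log g)^{(j)}(t)|\le C(1+|t|)^3,\qquad g\in\mathcal K,\ 0\le j\le3 . \label{env}
\end{align}

\emph{Consistency.} Compactify the parameter space as follows. Allow $Q$ to charge $\infty$, allow $\lambda=\pm\infty$ with $k_{\pm\infty}(z)=2\phi(z)1\{\pm z\ge0\}$, and add to the range of $(b,\ub)$ a sphere of directions at infinity. In direction $(d_0,\bm d)$, define the criterion as $-\infty$ if $d_0+\xb^\top\bm d\ne0$, and as $\log\{2\phi(0)/\ell\}$ otherwise. Since $g(b+t)\le\min\{2\phi(0)/\ell,1/|t|\}$, the criterion is bounded above and upper semicontinuous. Its expectation therefore has a nonempty compact set of maximizers.

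The expectation is $-\infty$ if $\lambda$ or $(b,\ub)$ is infinite. A maximizer has no mass at $\sigma=\infty$, since renormalizing would improve it. At the remaining points the expectation is $E\,L\{g(\cdot-\xb^\top\ub)\}\le\sup_{\mathcal G_\ell}L$. Equality must hold at a maximizer, so $g(\cdot-\xb^\top\ub)\in\Pi_\ell(f)$ almost surely. In particular $\Pi_\ell(f)\ne\emptyset$.

If $\ub\ne\bm0$, the twice differentiable function $s\mapsto L\{g(\cdot-s)\}$ is maximal on an interval. Then $A=0$ at a projection, contrary to assumption. Wald's theorem (van der Vaart, 1998, Theorem 5.14) now shows that $\hat\ub=\hat\betab-\betab\to\bm0$ and that $\hat g$ approaches the compact set $\Pi_\ell(f)$, in probability. For $m$ large enough, $\Pi_\ell(f)\subset\mathcal K$ and $P(\hat g\in\mathcal K)\to1$.

\emph{Limit law.} Define
\begin{align*}
W_n(g)=n^{-1/2}\sum_i\{\log g(\epsilon_i)-L(g)\},\qquad \bm Z_n(g)=n^{-1/2}\sum_i\xb_i\psi_g(\epsilon_i).
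\end{align*}
The functions $h$ with $|h|+|h'|\le C(1+|t|)^3$ have $L_2(f)$ bracketing entropy $O(1/\eta)$ at radius $\eta$ (van der Vaart, 1998, Example 19.9). Multiplication by a square integrable function of $\xb$ preserves this bound. By \eqref{env}, $(W_n,\bm Z_n)$ converges weakly on $\mathcal K$ to a continuous Gaussian process $(W,\bm Z)$, and the uniform law of large numbers holds for $\xb\xb^\top\psi_g'(\epsilon)$. The processes $W$ and $\bm Z$ are independent because $E\xb=\bm0$. Uniformly on $\mathcal K$, as $\ub\to\bm0$,
\begin{align*}
\sum_i\log\frac{g(\epsilon_i-\xb_i^\top\ub)}{g(\epsilon_i)}
=\sqrt n\,\ub^\top\bm Z_n(g)-\frac n2A(g)\ub^\top\Sigmab\ub+o_p(n|\ub|^2).
\end{align*}
With probability tending to one, $A(\hat g)$ is bounded away from zero. Comparing $\hat\ub$ first with $\bm0$ and then with the maximizer of the quadratic gives
\begin{align}
\sqrt n\,\hat\ub=A(\hat g)^{-1}\Sigmab^{-1}\bm Z_n(\hat g)+o_p(1). \label{lin}
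\end{align}
The slope thus contributes $O_p(1)$ to the log-likelihood. Since $L(\hat g)\le\sup L$, we obtain $W_n(\hat g)\ge\sup_{\Pi_\ell(f)}W_n-o_p(1)$.

In every subsequential weak limit $(g^*,W,\bm Z)$ of $(\hat g,W_n,\bm Z_n)$, it follows that $g^*$ maximizes $W$ over $\Pi_\ell(f)$. A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, has almost surely a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). This applies because $f>0$. Hence $g^*$ is a function of $W$ and is independent of $\bm Z$. Since $\bm Z(g)\sim N(\bm0,B(g)\Sigmab)$, the theorem follows from \eqref{lin}. \qed

\section*{Appendix B: Two quadratic forms}

For a finite positive measure $J$ with compact support in $(0,\infty)$, a function $F$ and $0\le a<1/2$, put
\begin{align*}
(F\star J)(\sigma)=\int\frac1\tau F\Big(\frac\sigma\tau\Big)dJ(\tau),\qquad
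[F]_a=\int\sigma^{2a}(F\star J)(\sigma)\,dJ(\sigma).
\end{align*}
Let $F_0(y)=\min(1,1/y)$. We call $F$ \emph{$a$-coercive} if $[F]_a\ge c[F_0]_a$ for some $c>0$ and all such $J$. Recall $K$ and $\tilde K$ from \eqref{K}.

\begin{lemma}\label{lem1}
(i) If $0\le\lambda<\lambda_c$, then $-K'$ is $0$-coercive.

(ii) If $\lambda>\lambda_c$, then $\tilde K-qK'$ is $a$-coercive for some $a\in(0,1/2)$ and $q\in[0,1)$.

(iii) For each $a\in(0,1/2)$, $\tilde K$ is $a$-coercive for all large $\lambda$.
\end{lemma}

\begin{proof}
We use the classical diagonalization of dilation-invariant forms by the Mellin transform. Put $\theta=\arctan\lambda$ and $\kappa=\lambda^2/\sqrt{1+\lambda^2}$. The formula for a bivariate normal quadrant probability gives
\begin{align}
K(y)=\frac{\phi(0)}{\sqrt{1+y^2}}\Big\{1+\frac2\pi\arctan\frac{\kappa y}{1+y^2}\Big\}. \label{Kexp}
\end{align}
In particular, $|K'|+|\tilde K|\le CF_0$.

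\emph{Step 1: reduction to convolution.} Let $\mu$ be the image of $\tau^{a-1/2}dJ(\tau)$ under the logarithm. Then $[F]_a=\iint\Lambda(v-v')\,d\mu(v)\,d\mu(v')$, where $\Lambda$ is the even part of $e^{(a+1/2)v}F(e^v)$. Define
\begin{align*}
N(\mu)=\sum_{j\in\mathbb Z}\mu[j,j+1)^2,\qquad \|\Lambda\|_*=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|\Lambda| .
\end{align*}
For a continuous, even and integrable $\Lambda$, the form has three properties.
\begin{enumerate}
\item Its absolute value is at most $2\|\Lambda\|_*N(\mu)$, by the Cauchy--Schwarz inequality.
\item It is at least $cN(\mu)$ if $\Lambda\ge0$ and $\Lambda(0)>0$. To see this, divide each unit interval into short equal pieces and keep the diagonal terms.
\item It is nonnegative if the Fourier transform $\hat\Lambda$ is nonnegative. If $\hat\Lambda>0$ everywhere, it is at least $cN(\mu)$: subtract a small multiple of the Fej\'er kernel and apply property 2 to that kernel.
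\end{enumerate}
Thus $[F_0]_a$ is comparable to $N(\mu)$, and coercivity survives changes of $\Lambda$ that are small in $\|\cdot\|_*$. When $a=0$, we have $\hat\Lambda(\xi)=\re\int_0^\infty y^{-\zeta}F(y)\,dy$ with $\zeta=1/2+i\xi$.

\emph{Step 2: the transform.} Since $K'(y)=\int k_\lambda'(yz)zk_\lambda(z)\,dz$ and $1-\zeta=\bar\zeta$,
\begin{align*}
\int_0^\infty y^{-\zeta}K'(y)\,dy=\sum_\pm X_\pm\overline{Y_\pm},
\end{align*}
where $X_\pm=\pm\int_0^\infty z^{\zeta}k_\lambda(\pm z)\,dz$ and $Y_\pm=\int_0^\infty z^{\zeta-1}k'_\lambda(\pm z)\,dz$. For $z>0$,
\begin{align*}
\pm zk_\lambda(\pm z)&=\frac{z^2}{\pi}\Big(\int_0^\lambda\pm\int_0^\infty\Big)e^{-(1+s^2)z^2/2}\,ds,\\
k_\lambda'(\pm z)&=\frac\lambda\pi e^{-(1+\lambda^2)z^2/2}\mp zk_\lambda(\pm z).
\end{align*}
With $c_\zeta=\pi^{-1}2^{\zeta/2-1}\Gamma(\zeta/2)\neq0$ and the substitution $s=\tan t$, these give
\begin{align*}
X_\pm=c_\zeta\,\zeta\Big(\int_0^\theta\pm\int_0^{\pi/2}\Big)(\cos t)^\zeta dt,\qquad
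Y_\pm=c_\zeta\,\lambda(\cos\theta)^\zeta-X_\pm .
\end{align*}
Put $\omega(t)=\log(\cos t/\cos\theta)$ and
\begin{align*}
P=\int_0^\theta(\cos t)^{1/2}e^{i\xi\omega(t)}dt,\quad R=\int_0^{\pi/2}(\cos t)^\zeta dt,\quad
\Psi(\xi)=\sqrt\kappa\,\zeta P-|\zeta P|^2-|\zeta R|^2 .
\end{align*}
Integration by parts gives $\int y^{-\zeta}K'=\zeta\int y^{-\zeta}\tilde K$. Therefore
\begin{align}
\int_0^\infty y^{-\zeta}K'\,dy=2|c_\zeta|^2\Psi(\xi),\qquad
\int_0^\infty y^{-\zeta}(\tilde K-K')\,dy=2|c_\zeta|^2\frac{\bar\zeta}{\zeta}\Psi(\xi). \label{symb}
\end{align}

\emph{Step 3: elementary bounds.} Let $P_0$ and $R_0$ be the values at $\xi=0$. We have $R_0=2\sqrt\pi\,\Gamma(3/4)/\Gamma(1/4)\in(1.19,1.2)$. Differentiating $\sqrt\kappa=\sin\theta\,(\cos\theta)^{-1/2}$ shows that $2\sqrt\kappa=P_0+\int_0^\theta(\cos t)^{-3/2}dt$. Hence $P_0\le\sqrt\kappa$, and
\begin{align*}
4\Psi(0)=P_0\int_0^\theta(\cos t)^{-3/2}dt-R_0^2
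\end{align*}
has the sign of $\lambda-\lambda_c$.

By the Cauchy--Schwarz inequality and $(\cos t)^{-1/2}\ge1+t^2/4$, the left side of \eqref{crit} is at least $(\theta+\theta^3/12)^2$. This exceeds $1.2^2$ at $\theta=\arctan2>1.1$, so $\lambda_c<2$. For $\lambda\le\lambda_c$ we consequently have $\kappa<2$ and $0\le\omega\le1$ on $[0,\theta]$.

Finally, $\zeta R=\sqrt\pi\,\Gamma\{(1+\zeta)/2\}/\Gamma(\zeta/2)$, and the product formula for $\Gamma$ gives
\begin{align*}
|\zeta R|^2=\frac{R_0^2}4\prod_{j\ge0}\frac{1+\xi^2/(2j+1/2)^2}{1+\xi^2/(2j+3/2)^2}\ge\frac{R_0^2}{4}\cdot\frac{1+4\xi^2}{1+4\xi^2/9}.
\end{align*}
Thus $|\zeta R|\ge R_0/2$ for all $\xi$, and $|\zeta R|\ge5/4$ for $|\xi|\ge3/2$.

\emph{Step 4: proof of (i).} Completing the square,
\begin{align*}
\re\Psi(\xi)=\kappa/4-|\sqrt\kappa/2-\zeta P|^2-|\zeta R|^2 .
\end{align*}
This is negative for $|\xi|\ge3/2$ by Step 3. For $|\xi|\le3/2$, we have $\re(\zeta e^{i\xi\omega})=\frac12\cos\xi\omega-\xi\sin\xi\omega\le\frac12$. Hence $\re(\zeta P)\le P_0/2\le\sqrt\kappa/2$, and $\re\Psi(\xi)\le\Psi(0)<0$. Now use \eqref{symb} and property 3.

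\emph{Step 5: proof of (ii).} First let $\lambda=\lambda_c$. We show that
\begin{align}
\re\{\bar\zeta\,\Psi(\xi)/\zeta\}=\sqrt\kappa\re(\bar\zeta P)+(\xi^2-1/4)(|P|^2+|R|^2) \label{super}
\end{align}
is nonnegative. For $|\xi|\le3/2$ and $s=|\xi|\omega\le3/2$,
\begin{align*}
\re(\bar\zeta e^{i\xi\omega})=\tfrac12\cos s+|\xi|\sin s\ge\tfrac12-\tfrac14s^2+\tfrac2\pi s^2\ge\tfrac12 .
\end{align*}
So \eqref{super} is at least $\sqrt\kappa P_0/2-(P_0^2+R_0^2)/4=\Psi(0)=0$. For $|\xi|\ge3/2$, we have $\xi^2-1/4\ge\frac45|\zeta|^2$. The second term of \eqref{super} is then at least $\frac85|\zeta P||\zeta R|\ge2|\zeta P|$, which dominates the first. Thus $[\tilde K-K']_0\ge0$ at $\lambda_c$.

Next, $\tilde K-K'=-y\{K(y)/y\}'-\phi(0)/y$, and by \eqref{Kexp},
\begin{align*}
\frac{\partial}{\partial\kappa}\frac{K(y)}y=\frac{2\phi(0)}{\pi}\Big\{(1+y^2)^{3/2}+\frac{\kappa^2y^2}{\sqrt{1+y^2}}\Big\}^{-1}.
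\end{align*}
The right side has a negative derivative in $y$. Hence $\tilde K(y)-K'(y)$ is strictly increasing in $\lambda$ for each $y>0$. For $\lambda>\lambda_c$, property 2 applied to the increment shows that $\tilde K-K'$ is $0$-coercive. The kernel $\Lambda$ of $\tilde K-qK'$ is continuous in $(a,q)$ in the norm $\|\cdot\|_*$. Taking $a>0$ near $0$ and $q<1$ near $1$ proves (ii).

\emph{Step 6: proof of (iii).} For $F=\tilde K$ and $y=e^{|v|}$,
\begin{align*}
2\Lambda(v)=y^{a-1/2}\{K(y)-\phi(0)\}+y^{1/2-a}\{K(1/y)-\phi(0)\}.
\end{align*}
By \eqref{Kexp}, $\Lambda(v)\ge-Cy^{a-1/2}$ uniformly in $\lambda$. As $\lambda\to\infty$, $K(y)\to2\phi(0)(1+y^2)^{-1/2}$ locally uniformly on $(0,\infty)$. The limit of the second brace is positive, so the limit of $\Lambda(v)$ is at least
\begin{align*}
\phi(0)\,y^{a-1/2}\Big(\frac{1+y}{\sqrt{1+y^2}}-1\Big)>0 .
\end{align*}
The negative part of $\Lambda$ therefore tends to zero in $\|\cdot\|_*$, while $\Lambda\ge c$ on $[-1,1]$ for all large $\lambda$. Properties 1 and 2 give (iii).
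\end{proof}

\section*{Appendix C: The small scales of a projection}

By reflection, we assume from now on that $\lambda_0\ge0$. For $g$ of the form \eqref{mix}, write $\Delta=\int|g-g_0|$. We first note that
\begin{align}
\Delta\to0\quad\text{implies}\quad b\to0,\ \ \lambda\to\lambda_0,\ \ Q\to\delta_1\text{ weakly}, \label{loc}
\end{align}
regardless of the floor, where $\delta_1$ is the point mass at $1$. Indeed, tightness of the densities $g$ forces tightness of $Q$, and then boundedness of $b$. Consider a limit point $(b,\lambda,Q)$, with $\lambda\in[-\infty,\infty]$ and $Q$ on $[0,\infty)$. The characteristic function $\varphi_0$ of $g_0$ satisfies
\begin{align*}
\re\varphi_0(\xi)=e^{-\xi^2/2}>0,\qquad \re\{e^{-ib\xi}\varphi_0(\xi)\}=\int e^{-\sigma^2\xi^2/2}dQ(\sigma)>0 .
\end{align*}
Thus $e^{-ib\xi}$ never equals $-1$, and $b=0$. Uniqueness of Laplace transforms gives $Q=\delta_1$, and then $\lambda=\lambda_0$.

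Next let $f=f_r$. The inequality $\log y\le y-1-(\sqrt y-1)^2$ yields
\begin{align}
L(g)-L(g_0)\le\int rg-\int(1+r)(\sqrt g-\sqrt{g_0})^2\le\int rg-\Delta^2/8 . \label{basic}
\end{align}
The left side is nonnegative when $\ell\le1$ and $g\in\Pi_\ell(f_r)$.

Call $\bar r\in\mathcal R$ \emph{stable} if $\|\bar r\|<1/4$, $\bar r(0)=0$, and $\Delta\to0$ as $r\to\bar r$, uniformly over $0<\ell\le1$ and $g\in\Pi_\ell(f_r)$. By \eqref{basic}, $\bar r=0$ is stable. Define
\begin{align*}
\rho_r(\sigma)=\int r(\sigma z)g_0(z)\,dz,\qquad \bar\rho=\rho_{\bar r},\qquad w_0=1/\phi(0).
\end{align*}
Given a cutoff $\sigma_1\in(0,1/2)$, put $dJ(\tau)=\tau^{-1}1\{\tau\le\sigma_1\}\,dQ(\tau)$, and let $|J|$ be its total mass. Split $g$ into its large and small scales:
\begin{align*}
g(b+t)=G(t)+H(t),\qquad H(t)=\int k_\lambda(t/\tau)\,dJ(\tau).
\end{align*}
From here on, $K$ and $\tilde K$ are evaluated at the slant $\lambda_0$.

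\begin{lemma}\label{lem2}
Let $\bar r$ be stable and $\eta>0$, and fix a sufficiently small $\sigma_1$. The following hold for $r$ near $\bar r$, $0<\ell\le1$ and $g\in\Pi_\ell(f_r)$. Here $o(1)$ tends to zero as $r\to\bar r$, uniformly in $\ell$, $g$ and $\sigma$.

(i) $D(\sigma)=0$ and $D'(\sigma)\ge0$ on the support of $J$.

(ii) $|J|=o(1)$.

(iii) For $0<\sigma\le\sigma_1$,
\begin{align}
\big|D'(\sigma)-w_0(K'\star J)(\sigma)+\bar\rho\,'(\sigma)\big|&\le\eta(F_0\star J)(\sigma)+o(1), \label{E1}\\
\Big|\frac{D(\sigma)-D(0)}\sigma-w_0(\tilde K\star J)(\sigma)+\frac{\bar\rho(\sigma)}\sigma\Big|&\le\eta(F_0\star J)(\sigma)+o(1). \label{E2}
\end{align}
\end{lemma}

\begin{proof}
It suffices to consider the late terms of an arbitrary sequence $(r,\ell,g)$ with $r\to\bar r$. By \eqref{loc}, $G\to g_0$ and $G'\to g_0'$ uniformly. Also $Q[1/2,2]\ge1/2$, so
\begin{align}
g(b+t)\ge C^{-1}e^{-Ct^2}. \label{low}
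\end{align}
Differentiating $u$ gives
\begin{align*}
u'=wH'+h,\qquad w(t)=\frac{f(b+t)}{g(b+t)^2},\qquad h(t)=w(t)G'(t)-\frac{f'(b+t)}{g(b+t)} .
\end{align*}
By \eqref{low}, $|u|+|w|+|h|\le C_0e^{C_0t^2}$ for late terms, with $C_0$ independent of $\sigma_1$. We require $C_0\sigma_1^2\le1/64$. Then $D$ is continuously differentiable on $[0,2\sigma_1]$, and (i) follows from \eqref{kkt}.

Suppose that $|J|\ge c$ along a subsequence. The smallest support point $\sigma_*$ of $J$ satisfies $\sigma_*\le Q(0,\sigma_1]/|J|\to0$. Moreover, $H(\sigma_*z)\ge c\min_{0\le s\le1}k_\lambda(sz)$. By (i), dominated convergence and $\bar r(0)=0$,
\begin{align*}
1=\limsup\int\frac{f(b+\sigma_*z)}{g(b+\sigma_*z)}k_\lambda(z)\,dz
\le\int\frac{\phi(0)\,g_0(z)}{\phi(0)+c\min_{0\le s\le1}g_0(sz)}\,dz<1 .
\end{align*}
This contradiction proves (ii).

It follows that $H\to0$ uniformly. Hence $w\to\bar w=(1+\bar r)/g_0$ and $h\to-\bar r'$ locally uniformly. Put
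\begin{align*}
\vartheta_1(z)=zk_\lambda(z),\qquad \vartheta_2(z)=1\{z>0\}-\int_{-\infty}^zk_\lambda ,
\end{align*}
and let $\vartheta_j^0$ be these functions at $\lambda_0$. The quantities $D'(\sigma)$ and $\{D(\sigma)-D(0)\}/\sigma$ are the cases $j=1,2$ of
\begin{align}
\int u'(\sigma z)\vartheta_j(z)\,dz=\int\frac1\tau\int w(\sigma z)k_\lambda'\Big(\frac{\sigma z}{\tau}\Big)\vartheta_j(z)\,dz\,dJ(\tau)+\int h(\sigma z)\vartheta_j(z)\,dz . \label{split}
\end{align}
The last integral tends to $-\bar\rho\,'(\sigma)$ for $j=1$ and to $-\bar\rho(\sigma)/\sigma$ for $j=2$, uniformly in $\sigma\le\sigma_1$.

For the first term, the functions $e^{z^2/4}k_\lambda'(z)$ and $e^{z^2/4}\vartheta_j(z)$ are bounded and converge uniformly as $\lambda\to\lambda_0$. In addition,
\begin{align*}
\sup_{\sigma\le\sigma_1}\sup_z|w(\sigma z)-w_0|e^{-z^2/8}
\end{align*}
converges to the same expression with $\bar w$ in place of $w$. That limit tends to zero with $\sigma_1$, because $\bar w(0)=w_0$. Given $\eta'>0$, we therefore have, for small $\sigma_1$, late terms and all $y>0$,
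\begin{align*}
|w(\sigma z)k_\lambda'(yz)\vartheta_j(z)-w_0g_0'(yz)\vartheta_j^0(z)|\le\eta'e^{-(1+y^2)z^2/8}.
\end{align*}
The integral of the right side over $z$ is at most $\sqrt{8\pi}\,\eta'F_0(y)$. Finally, $\int g_0'(yz)\vartheta^0_j(z)\,dz$ equals $K'(y)$ for $j=1$ and $\tilde K(y)$ for $j=2$. Substituting in \eqref{split} proves (iii).
\end{proof}

\section*{Appendix D: Proof of Theorem \ref{thm2}}

Apply Lemma \ref{lem2} with $\bar r=0$. All limits are taken as $r\to0$, uniformly in $\ell$ and $g$. We have $g\to g_0$ uniformly, and $|\log g(t)|\le C(1+t^2)$ by \eqref{low}. Two integrations by parts give
\begin{align}
A(g)=-\int f_r''\log g\ \longrightarrow\ -\int g_0''\log g_0=I_0 . \label{A}
\end{align}

We split $B(g)=\int f_r(b+t)\psi_g(b+t)^2dt$ at $|t|=1$. Let $E_t$ denote expectation under the probability measure $\sigma^{-1}k_\lambda(t/\sigma)\,dQ(\sigma)/g(b+t)$. Since $\int\sigma^{-1}dQ$ is bounded, Jensen's inequality and \eqref{low} give
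\begin{align*}
E_t\frac{t^2}{4\sigma^2}\le\log E_t\,e^{t^2/(4\sigma^2)}\le\log\frac{C}{g(b+t)}\le C(1+t^2).
\end{align*}
Hence $|t\psi_g(b+t)|\le C\{1+E_t(t^2/\sigma^2)\}\le C(1+t^2)$. Also $|H'(t)|\le C|J|/|t|\to0$ for $|t|\ge1$. By dominated convergence, the contribution of $|t|\ge1$ tends to $\int_{|t|\ge1}g_0'^2/g_0$.

The remaining contribution is $\int_{-1}^1w(G'+H')^2$, where $w\to1/g_0$ and $G'\to g_0'$ uniformly. Since $\int|k_\lambda'(t/\sigma)k_\lambda'(t/\tau)|\,dt\le C\min(\sigma,\tau)$,
\begin{align*}
\int H'^2\le C\iint\frac{dJ(\sigma)\,dJ(\tau)}{\max(\sigma,\tau)}=C[F_0]_0\le\frac{C|J|^2}{\ell}.
\end{align*}
Thus $B(g)\le C/\ell$, which with \eqref{A} proves (a).

Now let $\lambda_0<\lambda_c$. Integrate \eqref{E1} against $J$, and use Lemma \ref{lem2}(i) and Lemma \ref{lem1}(i):
\begin{align*}
0\le\int D'\,dJ\le w_0[K']_0+\eta[F_0]_0+o(1)\le-(cw_0-\eta)[F_0]_0+o(1).
\end{align*}
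The constant $c$ depends only on $\lambda_0$, so we may take $\eta<cw_0$. Then $[F_0]_0\to0$, hence $\int H'^2\to0$ and $B(g)\to I_0$. Together with \eqref{A}, this proves (b). \qed

\section*{Appendix E: Proof of Theorem \ref{thm3}}

We first construct perturbations whose projections must use small scales.

\begin{lemma}\label{lem3}
Let $\lambda_0>0$. There are stable functions $\bar r$ of arbitrarily small norm with $\bar\rho\,'(0)<0$ and the following property. For every $\sigma_1\in(0,1/2)$, every neighborhood of $\bar r$ contains a nonempty open set $\mathcal U$ such that, for some $c,\ell_1>0$,
\begin{align*}
Q(0,\sigma_1]\ge c\qquad\text{whenever } r\in\mathcal U,\ 0<\ell\le\ell_1,\ g\in\Pi_\ell(f_r).
\end{align*}
\end{lemma}

\begin{proof}
Let $\dot\rho_r(\sigma)$ be the gradient of $\int r(b+\sigma z)k_\lambda(z)\,dz$ in $(b,\lambda)$ at $(0,\lambda_0)$. It is continuous and bounded by $C\|r\|$. With $d=(b,\lambda-\lambda_0)^\top$, Taylor's formula gives
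\begin{align}
\int rg=\int\rho_r\,dQ+d^\top\!\int\dot\rho_r\,dQ+O(\|r\|\,|d|^2). \label{taylor}
\end{align}

\emph{Step 1: functions that detect only $b$ and $\lambda$.} For $s>0$, put $p_s(t)=t^{-1}g_0(-s/t)$ and $p_s(0)=0$. This function is smooth with bounded derivatives. The substitution $z\mapsto-s/(\sigma z)$ changes the sign of the integral defining $\rho_{p_s}(\sigma)$. Hence $\rho_{p_s}\equiv0$, and $p_s\in\mathcal R$.

We claim that the vectors $\dot\rho_{p_s}(1)$ span $\mathbb R^2$. Otherwise, with $\theta=\arctan\lambda_0$, some nontrivial combination $S=c_1g_0'+c_2\,\partial_\theta k_{\tan\theta}$ satisfies $\int p_sS=0$ for all $s$. Put
\begin{align*}
m_j^\pm=\int_0^\infty t^jg_0(\pm t)\,dt,\qquad S_j^\pm=\int_0^\infty t^jS(\pm t)\,dt .
\end{align*}
Integrating $\int p_sS=0$ against $s^jds$ gives $m_j^-S_j^+=m_j^+S_j^-$. Direct calculation gives
\begin{align*}
m_0^\pm&=1/2\pm\theta/\pi,& S_0^\pm&=\pm\{c_2/\pi-c_1\phi(0)\},\\
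m_1^\pm&=\phi(0)(1\pm\sin\theta),& S_1^\pm&=\pm\{c_2\phi(0)\cos\theta-c_1m_0^\pm\}.
\end{align*}
The equation for $j=0$ forces $c_2=\pi\phi(0)c_1$. The equation for $j=1$ then becomes $c_1\sin\theta\,\{2\theta/\pi-\tan(\theta/2)\}=0$. The brace is positive on $(0,\pi/2)$ by strict convexity of the tangent. So $c_1=c_2=0$, which proves the claim.

\emph{Step 2: a quadratic remainder.} Choose two combinations of the $p_s$ whose gradients $\dot\rho(1)$ are the coordinate vectors. For every $r\in\mathcal R$ we have $|\int rg|\le\|r\|\Delta$. Applying \eqref{taylor} and \eqref{loc} to these two combinations shows that $|d|\le C\Delta$ when $\Delta$ is small.

Put $y=e^{-\sigma^2/2}$ and $\chi(\sigma)=y-e^{-1/2}$. Since $\int\cos(\sqrt j\,\sigma z)g_0(z)\,dz=y^j$, every polynomial in $y$ that vanishes at $\sigma=1$ equals $\rho_r$ for some $r\in\mathcal R$. Applying \eqref{taylor} with $\rho_r=\chi$ and with $\rho_r=\chi^2$ gives
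\begin{align*}
\Big|\int\chi\,dQ\Big|+\int\chi^2dQ\le C\Delta .
\end{align*}

Suppose that $r^\circ\in\mathcal R$ has $\dot\rho_{r^\circ}(1)=0$. The substitution $t=\sigma z$ shows that the first two derivatives of $\dot\rho_{r^\circ}$ are $O(\|r^\circ\|)$ on $[1/2,2]$. The function $\chi$ has a simple zero at $1$ and is bounded away from zero outside this interval. Therefore $\dot\rho_{r^\circ}=v\chi+O(\|r^\circ\|\chi^2)$ for a vector $v=O(\|r^\circ\|)$, and \eqref{taylor} gives
\begin{align*}
\int r^\circ g\le\int\rho_{r^\circ}\,dQ+C\|r^\circ\|\Delta^2 .
\end{align*}
Now let $\|r\|$ and $\|r^\circ\|$ be sufficiently small, $\ell\le1$ and $g\in\Pi_\ell(f_r)$. By \eqref{basic}, $\Delta$ is small and
\begin{align}
0\le L(g)-L(g_0)\le\int\rho_{r^\circ}\,dQ+\|r-r^\circ\|-\Delta^2/16 . \label{key}
\end{align}

\emph{Step 3: construction of $\bar r$.} Choose real numbers $c_1,c_2$ so that
\begin{align*}
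\varrho(\sigma)=-\int\sin(\sigma z)g_0(z)\,dz+(1-y)(c_1+c_2y)
\end{align*}
satisfies $\varrho(1)=\varrho'(1)=0$. We have $\varrho(0)=0$ and $\varrho'(0)=-\int zg_0<0$. Thus $\varrho\le0$ near $0$, and $\varrho\le C(1-y)\chi^2$ everywhere. For small $c_3>0$, there are consequently $r_0,r_1\in\mathcal R$ with
\begin{align*}
\rho_{r_0}=c_3\varrho-2(1-y)\chi^2\le-(1-y)\chi^2,\qquad \rho_{r_1}=\chi^2 .
\end{align*}
By Step 1, adding combinations of the $p_s$ achieves $\dot\rho_{r_0}(1)=\dot\rho_{r_1}(1)=0$ without changing $\rho_{r_0}$ or $\rho_{r_1}$.

Let $\bar r=\delta r_0$ with $\delta>0$ small. Then $\bar r(0)=\bar\rho(0)=0$, $\bar\rho\,'(0)<0$ and $\bar\rho\le0$. Taking $r^\circ=\bar r$ in \eqref{key} gives $\Delta^2\le16\|r-\bar r\|$. Hence $\bar r$ is stable.

\emph{Step 4: construction of $\mathcal U$.} Take $r^\circ=\bar r+sr_1$, with $s>0$ so small that $r^\circ$ is interior to the given neighborhood and $\rho_{r^\circ}\le0$ on $[\sigma_1,\infty)$. Since $\rho_{r^\circ}(0)>0$, there is $\ell_1\in(0,\sigma_1)$ with $\rho_{r^\circ}(\ell_1)>0$.

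This number is the derivative of $\int f_{r^\circ}\log g$ at $g_0$ toward the component of scale $\ell_1$. So some $\tilde g\in\mathcal G_{\ell_1}$ has $\int f_{r^\circ}\log(\tilde g/g_0)=3c>0$. Let $\mathcal U$ be a small ball around $r^\circ$, of radius less than $c$, on which $\int f_r\log(\tilde g/g_0)\ge2c$. For $r\in\mathcal U$ and $\ell\le\ell_1$, \eqref{key} gives $2c\le\|r^\circ\|\,Q(0,\sigma_1]+c$. Thus $Q(0,\sigma_1]\ge c$.
\end{proof}

We now prove the theorem. Let $\lambda_0>\lambda_c$, and take $a$ and $q$ from Lemma \ref{lem1}(ii). For large $\lambda_0$ use Lemma \ref{lem1}(iii) instead, with $q=0$ and $a=a(\lambda_0)\to1/2$. Choose $\eta>0$ so that
\begin{align}
w_0[\tilde K-qK']_a\ge2\eta[F_0]_a\qquad\text{for all }J. \label{coer}
\end{align}
Take $\bar r$ from Lemma \ref{lem3}, interior to the prescribed neighborhood of $0$. By \eqref{A}, we may take it so small that $0<A(g)\le2I_0$ for all projections of $f_r$ with $r$ near $\bar r$.

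As $\sigma\to0$, the quantity $q\bar\rho\,'(\sigma)-\bar\rho(\sigma)/\sigma$ tends to $(q-1)\bar\rho\,'(0)>0$. Fix $\sigma_1$ so small that Lemma \ref{lem2} applies and this quantity is at least some $2c_0>0$ on $(0,\sigma_1]$. Then choose $\mathcal U$ from Lemma \ref{lem3}, so close to $\bar r$ that $|J|\le1$, that $w\ge c$ on $[-1,0]$, that $|\lambda-\lambda_0|\le1$, and that the $o(1)$ terms in \eqref{E1} and \eqref{E2} are at most $c_0/2$.

Let $r\in\mathcal U$, $\ell\le\min(\ell_1,\sigma_1)$ and $g\in\Pi_\ell(f_r)$, and put $M=\int\tau^{-1}dJ(\tau)$. Since $D(\ell)\ge0$ and $F_0\star J\le M$, \eqref{E2} at $\sigma=\ell$ gives
\begin{align*}
-D(0)\le D(\ell)-D(0)\le C\ell(1+M).
\end{align*}
On the support of $J$, Lemma \ref{lem2} now yields
\begin{align*}
c_0+w_0\{(\tilde K-qK')\star J\}(\sigma)-2\eta(F_0\star J)(\sigma)
&\le\frac{D(\sigma)-D(0)}\sigma-qD'(\sigma)\\
&\le\frac{C\ell(1+M)}{\sigma}.
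\end{align*}
Multiply by $\sigma^{2a}$ and integrate against $J$. By \eqref{coer} and H\"older's inequality,
\begin{align*}
c_0\,Q(0,\sigma_1]\le c_0\int\sigma^{2a}dJ\le C\ell(1+M)\int\sigma^{2a-1}dJ\le C\ell(1+M)^{2-2a}.
\end{align*}
By Lemma \ref{lem3}, the left side is bounded away from zero. Hence $M\ge c\,\ell^{-1/(2-2a)}$ for all $\ell$ below some $\ell_0>0$.

Finally, $k_\lambda'\ge c$ on $[-1,0]$, because $\lambda$ lies in a compact subset of $(0,\infty)$. Therefore $g'(b+t)\ge cM$ for $-\ell\le t\le0$, and
\begin{align*}
B(g)\ge\int_{-\ell}^0w(t)\,g'(b+t)^2dt\ge c\,\ell M^2\ge c\,\ell^{-a/(1-a)} .
\end{align*}
Since $A(g)$ and $\var(\epsilon)$ are bounded, the theorem follows with $\nu=a/(1-a)$. \qed

\end{document}
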